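# The Lucky E-Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An e-posterior gives risk bounds that are valid in the frequentist sense whether or not the prior is adequate. The bounds are also meant to be tight when the prior is adequate. We prove that this can be achieved for *every* prior in the $d$-dimensional normal means model with quadratic loss. There is always an e-posterior whose root mean square risk bound, under the prior, exceeds that of the Bayesian posterior by at most $\sqrt{8d}$, on a scale where the minimax risk is $d$. The order $\sqrt d$ is optimal. A second, explicit e-posterior, obtained by transporting the data along a heat flow, gives confidence balls with finite-sample coverage $1-\alpha$ at every parameter. Their expected squared radius is at most the Bayes risk for a sample that is smaller by a fraction $O(d^{-1/2})$, plus about $2\sqrt{d\log(1/\alpha)}$. The underlying construction contains the Savage–Dickey ratio and the Berger–Brown–Wolpert test as special cases. We also obtain versions for arbitrary estimators, with bounds that hold at every parameter.

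## 1 Introduction and Overview

A Bayesian with a good prior gains twice: her decisions are better than minimax ones, and her posterior tells her by how much. With a poor prior, the posterior may report far too small a loss, as is well documented in nonparametric problems (Szabó et al., 2015). Grünwald (2023) introduced the *e-posterior* as a remedy, with two aims. The first is *safety*: the reported risk should be valid at every parameter. The second is *luckiness*: if the prior happens to be right, the report should be tight.

Safety was proved there in full generality. Tightness was established for two simple hypotheses and for one-dimensional exponential families, and the paper closes by asking which e-posterior should be used in general. The question is most pressing in high dimensions, where a good prior can reduce the risk by orders of magnitude. Can such a gain be certified to someone who does not believe the prior?

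We show that in the normal means model it can, for all priors at once, with leading constant one and with a remainder of optimal order.

**Formal Definitions.** We observe $Y=\theta+Z$, with $\theta\in\mathbb R^d$ and $Z\sim N(0,I)$, and write $P_\theta$, $p_\theta$ and $\mathbf E_\theta$ for its law, density and expectation. An average of $n$ observations reduces to this case by a scaling that divides all risks by $n$. The loss is
$$L(\theta,a)=|\theta-a|_Q^2,\qquad |z|_Q^2:=z^\top Qz,$$
where $Q$ is positive definite with largest eigenvalue $1$. We put
$$\kappa:=\operatorname{tr}(Q^2).$$
The main case is $Q=I$, in which $\kappa$ and the minimax risk both equal $d$.

A *prior* $W$ is any probability distribution on $\mathbb R^d$. We write $P_W$ and $p_W$ for the marginal law and density of $Y$, $\mathbf E_W$ for expectation under the joint law, and $\|\cdot\|_2$ for the norm of $L^2(P_W)$. The Bayes action is the posterior mean $m_W(y)$. The Bayesian's own assessment of it is
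$$v_W(y):=\mathbf E_W[L(\theta,m_W(y))\mid Y=y].$$
The Bayes risk is $r_W:=\mathbf E_W[v_W(Y)]\le\operatorname{tr}Q$, and $r_W(C)$ denotes the Bayes risk when the noise has covariance $C$. No moment conditions on $W$ are needed.

Following Grünwald (2023), an *e-collection* is a family of statistics $S_\theta\ge0$ with $\mathbf E_\theta[S_\theta]\le1$. Its *e-posterior* and *risk bound* are
$$\bar P(\theta\mid y):=\frac1{S_\theta(y)},\qquad \bar R(y,a):=\sup_\theta\bar P(\theta\mid y)L(\theta,a),\tag{1}$$
with $1/0=\infty$ and $\infty\cdot0=0/0=0$. For any decision rule $\delta$, the report $R(y)=\bar R(y,\delta(y))$ satisfies $L(\theta,\delta)/R\le S_\theta$. It therefore has the *quasi-conditional validity* property
$$\mathbf E_\theta\left[\frac{L(\theta,\delta(Y))}{R(Y)}\right]\le1\quad\text{for all }\theta.\tag{2}$$
We call a measurable pair $(\delta,R)$ *valid* if $R\ge 0$ and (2) holds. Conversely, every valid pair comes from an e-collection, namely $S_\theta=L(\theta,\delta)/R$ (Andrews and Chen, 2025).

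**Contents of this Paper.** Section 2 introduces *transported Savage–Dickey* e-posteriors. One of them, explicit in the prior, gives confidence balls whose expected squared radius is close to the Bayes risk (Theorem 1). Section 3 determines the price of (2). By Theorem 2,
$$0.4\sqrt\kappa\ \le\ \sup_W\ \inf_{(\delta,R)\text{ valid}}\big(\|R\|_2-\|v_W\|_2\big)\ \le\ \sqrt{8\kappa}$$
for every $d$ and $Q$. Section 4 replaces the prior by an arbitrary estimator. Section 5 discusses earlier work and the limits of our results. Technical proofs and two further lower bounds are in the Supplementary Material. We begin with three examples, all with $Q=I$.

### 1.1 Examples

**Example 1 [Regression].** In fixed-design regression with Gaussian noise of known variance, let $\theta$ be the vector of values of the regression function at the $d$ design points. Every Bayesian regression model induces a prior on $\theta$, whether it is based on sparsity, trees or neural networks. Our results cover all of them. Validity is required for all $\theta\in\mathbb R^d$, so it survives any misspecification of the regression function.

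**Example 2 [Savage–Dickey E-Posteriors Are Never Very Lucky].** The main constructions of Grünwald (2023) have the generalized Savage–Dickey form $S_\theta=p_{W_\theta}/p_\theta$, where the prior $W_\theta$ may depend on $\theta$. This includes the two-point and the dampened versions. The likelihood is maximal at $\theta=y$, so $\bar P(y\mid y)\ge1$, and hence $R(y)\ge|y-\delta(y)|^2$ for every rule $\delta$. It follows that
$$|Y-\theta|\le|Y-\delta|+|\theta-\delta|\le\sqrt R\,(1+\sqrt{S_\theta}).$$
By Cauchy–Schwarz, $\mathbf E_\theta[R]\ge(\mathbf E|Z|)^2/4\ge(d-1)/4$ at every $\theta$. Even if the Bayes risk is zero, these e-posteriors report on average about a quarter of the minimax risk or more.

**Example 3 [Splitting the Data].** With an independent $Z'\sim N(0,I)$, the vectors $Y+\sqrt t\,Z'$ and $Y-Z'/\sqrt t$ are independent. One can estimate $\theta$ from the first and the resulting loss from the second, as in Robins and van der Vaart (2006). The loss estimate has standard error at least $\sqrt{2d}/t$, so accuracy of order $\sqrt d$ requires $t$ to be bounded away from zero. This raises the Bayes risk by order $d$ already for a standard normal prior. For priors near a phase transition, it can raise the Bayes risk from $o(d)$ to order $d$ (Merhav et al., 2010).

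## 2 Transported Savage–Dickey E-Posteriors

The Savage–Dickey ratio compares the posterior with the prior. We compare it instead with the posterior in a second, fictitious experiment, whose outcome is computed from the real data. The next proposition holds for any dominated model.

**Proposition 1 [Transport].** *Let $\{p'_\theta\}$ be any family of densities on a second sample space. Let $T$ be a map into that space such that $T(Y)$ has density $q$ when $Y\sim P_W$. Then the following is an e-collection:*
$$S_\theta(y)=\frac{p_W(y)}{p_\theta(y)}\cdot\frac{p'_\theta(T(y))}{q(T(y))}.\tag{3}$$

**Proof:** $\mathbf E_\theta[S_\theta]\le\mathbf E_{Y\sim P_W}[p'_\theta(T(Y))/q(T(Y))]=\int_{q>0}p'_\theta\le1$. ∎

**Example 4 [Savage–Dickey and Berger–Brown–Wolpert].** If the second experiment is uninformative, (3) is the Savage–Dickey e-variable. At the other extreme, let $\theta\in\{0,1\}$ and let the second experiment reveal $\theta$. Take $T(y)=\mathbf 1_{y<y^*}$, where $P_W(Y<y^*)=W(\{1\})$. Then (3) becomes $\mathbf 1_{T(y)=\theta}/W(\theta\mid y)$. This is the e-variable that Grünwald (2023) associates with the test of Berger, Brown and Wolpert (1994).

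**The Flow E-Posterior.** In the normal model, we let the second experiment be slightly noisier than the first. Fix $0<\lambda<1$ and set
$$B:=\lambda Q(I-\lambda Q)^{-1},\qquad C_u:=I+uB\quad(0\le u\le2).$$
Thus $C_1=(I-\lambda Q)^{-1}$, and
$$C_2=(I+\lambda Q)(I-\lambda Q)^{-1}\preceq c_\lambda I,\qquad c_\lambda:=\frac{1+\lambda}{1-\lambda}.$$
Let $q_u$ be the density of $W*N(0,C_u)$, so that $q_0=p_W$. Starting from the observation $y_0=y$, solve
$$\frac{d}{du}y_u=-\tfrac12B\,\nabla\log q_u(y_u).\tag{4}$$
This is the heat-flow transport of Otto and Villani (2000) and Kim and Milman (2012), known in generative modelling as the probability flow (Song et al., 2021). Define
$$\delta(y):=y+\frac12\int_0^2\nabla\log q_u(y_u)\,du,$$
$$\rho(y):=\frac1\lambda\left(|y-\delta(y)|_B^2+\log\det C_1+2\log\frac{q_2(y_2)}{q_0(y)}\right).\tag{5}$$
Since $m_W(y)=y+\nabla\log q_0(y)$, the rule $\delta$ averages the Bayesian shrinkage along a short path.

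**Theorem 1 [Safety and Luckiness of the Flow E-Posterior].** *For every prior $W$ and every $0<\lambda<1$, the function*
$$\bar P(\theta\mid y)=\exp\left(-\frac\lambda2\big(|\theta-\delta(y)|_Q^2-\rho(y)\big)\right)\tag{6}$$
*is an e-posterior, and*
$$\mathbf E_W[\rho(Y)]\le r_W(C_2)+\frac{\lambda\kappa}{2(1-\lambda^2)}.\tag{7}$$

**Proof:** *The flow.* Consider the experiment with noise covariance $C_u$. Let $\Sigma_u(y)$ be its posterior covariance and let $M_u:=\int\Sigma_uq_u$. Differentiation under the integral shows that $-C_u\nabla\log q_u$ is the posterior mean of the noise, and that $\nabla^2\log q_u=C_u^{-1}\Sigma_uC_u^{-1}-C_u^{-1}$. By the law of total covariance applied to the noise,
$$\int q_u\,\nabla\log q_u\,(\nabla\log q_u)^\top=-\int q_u\nabla^2\log q_u=J_u,\qquad J_u:=C_u^{-1}-C_u^{-1}M_uC_u^{-1}.\tag{8}$$
Also $M_u\preceq M_2$, since the experiment at $u=2$ arises by adding independent noise.

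Write $b_u:=-\frac12B\nabla\log q_u$. The heat equation for $q_u$ reads $\partial_uq_u+\operatorname{div}(q_ub_u)=0$. We use the following fact (Ambrosio et al., 2008, Proposition 8.1.8). Suppose a weakly continuous family of probability densities solves this equation, $b_u$ is locally bounded and locally Lipschitz uniformly in $u$, and $\int_0^2\!\int|b_u|q_u<\infty$. Then (4) has a solution on $[0,2]$ for almost every starting point, and $y\mapsto y_u$ carries $q_0$ to $q_u$. Here $b$ is smooth, and the integrability follows from (8). So $Y_u$ has density $q_u$ when $Y\sim P_W$.

*Safety.* Apply Proposition 1 with $T(y)=y_2$, $q=q_2$, and $p'_\theta$ the density of $N(\theta,C_1)$. This gives
$$2\log S_\theta=|y-\theta|^2-|y_2-\theta|^2_{C_1^{-1}}-\log\det C_1-2\log\frac{q_2(y_2)}{q_0(y)}.$$
By (4), $y_2=y+B(y-\delta)$, that is, $y_2-\delta=C_1(y-\delta)$. Expanding around $\delta$ and using $I-C_1^{-1}=\lambda Q$ gives
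$$|y-\theta|^2-|y_2-\theta|^2_{C_1^{-1}}=\lambda|\theta-\delta|_Q^2-|y-\delta|_B^2.$$
Hence $1/S_\theta$ equals (6).

*Luckiness.* By Jensen's inequality and (8),
$$\mathbf E_W|Y-\delta(Y)|_B^2\le\frac12\int_0^2\operatorname{tr}(BJ_u)\,du.$$
Along the flow, $\frac d{du}\log q_u(y_u)=-\operatorname{div}b_u(y_u)=\frac12\operatorname{tr}(B\nabla^2\log q_u(y_u))$. So, again by (8),
$$2\,\mathbf E_W\log\frac{q_2(Y_2)}{q_0(Y)}=-\int_0^2\operatorname{tr}(BJ_u)\,du.$$
Inserting both into (5),
$$\lambda\,\mathbf E_W[\rho]\le\log\det C_1-\frac12\log\det C_2+\frac12\int_0^2\operatorname{tr}(BC_u^{-2}M_u)\,du.$$
The two determinant terms sum to $-\frac12\log\det(I-\lambda^2Q^2)\le\lambda^2\kappa/(2(1-\lambda^2))$. For the integral, use $M_u\preceq M_2$ and
$$\frac12\int_0^2BC_u^{-2}\,du=BC_2^{-1}\preceq BC_1^{-1}=\lambda Q.$$
It is therefore at most $\lambda\operatorname{tr}(QM_2)=\lambda r_W(C_2)$. ∎

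**Confidence Balls.** Like every e-posterior, (6) may be combined with any loss chosen after seeing the data. In particular, by Markov's inequality, the ball
$$\{\theta:\ |\theta-\delta(Y)|_Q^2\le\rho(Y)+2\ell/\lambda\},\qquad\ell:=\log(1/\alpha),\tag{9}$$
has coverage at least $1-\alpha$, for every $\theta$ and every $\alpha$. The choice $\lambda=2\sqrt{\ell/(\kappa+4\ell)}$ gives
$$\mathbf E_W[\rho(Y)+2\ell/\lambda]\le r_W(c_\lambda I)+2\sqrt{\ell(\kappa+4\ell)}.\tag{10}$$
If the squared radius is negative, the ball is empty. Replacing it by zero adds at most $\alpha/\lambda$ to (10), because $\mathbf E_W[e^{-\lambda\rho/2}]\le1$.

For $Q=I$ and fixed $\alpha$, we have $c_\lambda=1+O(d^{-1/2})$. So the first term in (10) is the Bayes risk after giving up a fraction $O(d^{-1/2})$ of the sample. For the same fraction, Example 3 has a remainder of order $d$, whereas ours is about $2\sqrt{d\ell}$. No confidence ball can improve the constant $2$ as $\alpha\to0$ (Proposition 3 in the Supplementary Material).

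Safety stops $\rho$ from falling far below $v_W$, and (7) bounds its mean. Together they force the two reports to be close on typical data.

**Corollary 1 [Agreement with the Bayesian Posterior].** *Let $D:=r_W(C_2)-r_W+\lambda\kappa/(2(1-\lambda^2))$. Then*
$$\mathbf E_W|\delta(Y)-m_W(Y)|_Q^2\le D,\qquad\mathbf E_W|\rho(Y)-v_W(Y)|\le D+\frac4{e\lambda}.$$
*Let $s$ be the standard deviation of $L(\theta,m_W(Y))$ under the joint law, and put $\eta:=(\kappa+s\sqrt\kappa)^{1/2}$. For $\lambda=1/(4\eta)$, the two bounds are at most $\eta$ and $7\eta$.*

**Proof:** Put $X:=\frac\lambda2(\rho-v_W-|\delta-m_W|_Q^2)$. Average $\mathbf E_\theta[S_\theta]\le1$ over $W$ and apply Jensen's inequality given $Y$. This gives $\mathbf E_W[e^{-X}]\le1$. Hence $\mathbf E_W[X]\ge0$, which with (7) proves the first bound. Since $x\le e^{x-1}$, it also gives
$$\mathbf E_W(v_W-\rho)_+\le\frac2{e\lambda}.\tag{11}$$
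The second bound follows from $|\rho-v_W|=\rho-v_W+2(v_W-\rho)_+$.

For $\lambda=1/(4\eta)$ we have $\lambda\sqrt\kappa\le1/4$, so $4\operatorname{tr}B^2\le\frac{64}9\lambda^2\kappa\le\frac49$. The $\chi^2$-divergence of $N(0,C_2)$ from $N(0,I)$ is then
$$\det(I-4B^2)^{-1/2}-1\le4\operatorname{tr}B^2\le9\lambda^2\kappa.$$
Using the rule $m_W$ in the noisier experiment, Cauchy–Schwarz gives $r_W(C_2)\le r_W+3\lambda\sqrt\kappa\,s$. Thus $D\le3\lambda\eta^2=3\eta/4$, and the claim follows. ∎

Take $Q=I$. Since $\theta-m_W(Y)=\mathbf E_W[Z\mid Y]-Z$, we have $s^2\le16\,\mathbf E|Z|^4\le48d^2$. So $\eta\le3d^{3/4}$ for every prior. For product priors, the same bound applied coordinatewise gives $\eta\le3\sqrt d$.

In fact, order $\sqrt d$ holds for every prior at most sample sizes. Let $r[n]\le d/n$ be the Bayes risk at noise variance $1/n$. Then
$$\int_N^{2N}\big(r[n/c_\lambda]-r[n]\big)\frac{dn}n\le\int_{N/c_\lambda}^Nr[n]\,\frac{dn}n\le\frac{(c_\lambda-1)d}N,$$
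which is $O(\sqrt d/N)$ for $\lambda=1/(2\sqrt d)$.

**Example 5 [Nonparametrics].** Let $Y_i=\theta_i+n^{-1/2}Z_i$ for $i\ge1$, and let $W$ be any prior on square-summable sequences. We require coverage on the Sobolev ball $\sum_ii^{2\beta}\theta_i^2\le M^2$.

Take $d=\lceil n^{2/(4\beta+1)}\rceil$ and apply (9) to the first $d$ coordinates. As the prior, use their conditional distribution given $(Y_i)_{i>d}$. This preserves validity, because the two blocks of data are independent under every $P_\theta$. Estimate the remaining coordinates by zero and add $M^2d^{-2\beta}$ to the squared radius. By (10), for fixed $\alpha$, the expected squared radius under $W$ is at most
$$r\big[n(1-O(d^{-1/2}))\big]+O\big(n^{-4\beta/(4\beta+1)}\big),$$
where $r[\cdot]$ is now the Bayes risk in the full sequence model. The constants do not depend on $W$. The last term has the order known to be unavoidable for honest confidence balls (Robins and van der Vaart, 2006).

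## 3 The Price of Quasi-Conditional Validity

Theorem 1 compares with a Bayesian who has slightly less data, and near a phase transition this may matter. For the risk bound (1) we now remove the handicap entirely.

The argument is a game against a sceptic who holds a rival prior $V$. It turns out to be enough to satisfy each sceptic separately. To state this, let $\Psi$ be either of the functions
$$\Psi_0(z,R):=\frac{|z|_Q^2}R,\qquad\Psi_\lambda(z,R):=\exp\Big(\frac\lambda2(|z|_Q^2-R)\Big)$$
on $\mathbb R^d\times[0,\infty)$. Both are convex and lower semicontinuous. For a pair $(\delta,R)$ with $R\ge0$, put $F_\theta:=\mathbf E_\theta[\Psi(\theta-\delta(Y),R(Y))]$. The following minimax lemma is proved in the Supplementary Material.

**Lemma 1 [One Sceptic at a Time].**

1. *Fix $W$, $p\ge1$ and $\Lambda<\infty$. Suppose that for each finitely supported prior $V$, some pair has $\mathbf E_W[R^p]\le\Lambda$ and $\int F_\theta\,dV\le1$. Then some pair has $\mathbf E_W[R^p]\le\Lambda$ and $F_\theta\le1$ for all $\theta$.*
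2. *Fix $b:\mathbb R^d\to[0,\infty)$. Suppose that for each finitely supported prior $V$, some pair has $\mathbf E_V[R]\le\int b\,dV$ and $F_\theta\le1$ for all $\theta$. Then some pair has $\mathbf E_\theta[R]\le b(\theta)$ and $F_\theta\le1$ for all $\theta$.*

A first consequence is an exact formula for the best report that the holder of a prior can safely make.

**Proposition 2 [The Optimal Safe Report].** *For every prior $W$,*
$$\min_{(\delta,R)\text{ valid}}\mathbf E_W[R]=\sup_V\left(\int\sqrt{p_W\,p_V\,v_V}\,dy\right)^2.\tag{12}$$

**Proof:** Averaging (2) over any $V$ gives $\int p_Vv_V/R\le1$. Cauchy–Schwarz then gives "$\ge$".

Conversely, let $c$ be the integral in (12), which satisfies $c^2\le r_V\le\operatorname{tr}Q$. The pair $\delta=m_V$, $R=c\sqrt{p_Vv_V/p_W}$ has $\mathbf E_W[R]=c^2$ and, for $\Psi_0$, $\int F_\theta\,dV\le1$. Now apply Lemma 1(1). ∎

So safety is expensive only if some rival prior predicts the data about as well as $W$ does, and yet reports a much larger risk. The next theorem rules this out.

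**Theorem 2 [The Price of Safety].** *Let $W$ be any prior.*

1. *There is a valid pair with $\|R\|_2\le\|v_W\|_2+\sqrt{8\kappa}$.*
2. *For every $0<\epsilon\le1$, there is a valid pair with*
$$\mathbf E_W[R]\le(1+\epsilon)\Big(r_W+\sqrt{2\kappa}\,\big(1+\tfrac12\log\tfrac1\epsilon\big)\Big).$$
*In particular, there is one with $\mathbf E_W[R]\le r_W+(4+\log d)\sqrt\kappa$.*
3. *Every valid pair has $\mathbf E_\theta[R]\ge0.4\sqrt\kappa$ at every $\theta$. Since a point prior has $v_W=0$, the order $\sqrt\kappa$ in part 1 cannot be improved.*

**Proof:** Write $\Delta_Qf:=\operatorname{tr}(Q\nabla^2f)$. The Hessian formula above (8) shows that $v_V=\operatorname{tr}Q+\Delta_Q\log p_V$ for every prior $V$. With the Bayes factor $g:=p_V/p_W$, this gives
$$v_V-v_W=\Delta_Q\log g.\tag{13}$$
Next, put
$$h(y):=\frac{\Delta_Qp_W(y)}{p_W(y)}=\mathbf E_W\big[|Z|_Q^2\mid Y=y\big]-\operatorname{tr}Q.$$
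Whatever the prior, $\mathbf E_W[h]=0$ and $\|h\|_2^2\le\operatorname{Var}|Z|_Q^2=2\kappa$. Integration by parts gives
$$\mathbf E_W[\Delta_Qf]=\mathbf E_W[hf]\qquad\text{for }f=\sqrt g\text{ and }f=\log(g+\epsilon).\tag{14}$$
The necessary integrability is checked in the Supplementary Material. By Lemma 1(1), for parts 1 and 2 it suffices to construct a pair for each fixed $V$.

*Part 1.* By (13),
$$2\Delta_Q\sqrt g=\sqrt g\,\big(\Delta_Q\log g+\tfrac12|\nabla\log g|_Q^2\big)\ge\sqrt g\,(v_V-v_W).$$
Using (14) and $\|\sqrt g\|_2=1$,
$$\mathbf E_W[\sqrt g\,v_V]\le\mathbf E_W[\sqrt g\,(v_W+2h)]\le\|v_W\|_2+\sqrt{8\kappa}.$$
Take $\delta=m_V$ and $R=c\,(gv_V)^{1/3}$, with $c:=\mathbf E_W[(gv_V)^{2/3}]$. Then $\int F_\theta\,dV=\mathbf E_W[gv_V/R]\le1$. Hölder's inequality, applied to $(gv_V)^{2/3}=(\sqrt g\,v_V)^{2/3}g^{1/3}$, gives
$$\|R\|_2=c^{3/2}\le\mathbf E_W[\sqrt g\,v_V].$$

*Part 2.* Let $V':=(V+\epsilon W)/(1+\epsilon)$, and take $\delta=m_{V'}$ and $R=(1+\epsilon)v_{V'}$. Since $V\le(1+\epsilon)V'$,
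$$\int F_\theta\,dV\le(1+\epsilon)\int F_\theta\,dV'\le1.$$
By (13) for $V'$, by (14), and because $\mathbf E_W[h]=0$,
$$\mathbf E_W[v_{V'}]-r_W=\mathbf E_W\Big[h\cdot\big(\log(g+\epsilon)-\tfrac12\log\epsilon\big)\Big].$$
The factor multiplying $h$ has absolute value at most $\frac12\log\frac1\epsilon+\log(1+g)\le\frac12\log\frac1\epsilon+\sqrt g$. Cauchy–Schwarz gives the first claim. For the second, take $\epsilon=\sqrt\kappa/\operatorname{tr}Q$, which lies in $[d^{-1/2},1]$, and use $\epsilon r_W\le\sqrt\kappa$.

*Part 3.* Apply (12) with $W$ the point mass at $\theta$ and $V=N(\theta,Q/\sqrt\kappa)$. The eigenvalues $\tau_i$ of $Q/\sqrt\kappa$ satisfy $\sum_i\tau_i^2=1$. Hence
$$v_V=\sqrt\kappa\sum_i\frac{\tau_i^2}{1+\tau_i}\ge\frac{\sqrt\kappa}2,\qquad\Big(\int\sqrt{p_Wp_V}\Big)^2=\prod_i\Big(1+\frac{\tau_i^2}{4(1+\tau_i)}\Big)^{-1/2}\ge e^{-1/8}.$$
Finally, $e^{-1/8}/2>0.4$. ∎

The e-collections of Theorems 1 and 2 can be merged by averaging them with weights $\gamma$ and $1-\gamma$. The resulting single e-posterior keeps both guarantees, with $\rho$ increased by $(2/\lambda)\log(1/\gamma)$ and $R$ multiplied by $1/(1-\gamma)$.

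## 4 From Priors to Arbitrary Estimators

Prior knowledge often comes in the form of an estimator that works well on some part of the parameter space. Because our bounds are uniform over priors, they apply to this form of knowledge too, and they then hold at every $\theta$.

**Theorem 3 [Every Risk Function Can Be Certified].** *Let $\delta_0$ be any measurable estimator. Let $\mathcal R_c(\theta)$ be its risk when the noise covariance is $cI$, assumed finite.*

1. *There is a valid pair $(\delta,R)$ such that*
$$\mathbf E_\theta[R]\le\mathcal R_1(\theta)+(4+\log d)\sqrt\kappa\quad\text{for all }\theta.$$
2. *For each $0<\lambda<1$, there is an e-posterior of the form (6), with $\rho\ge0$, such that*
$$\mathbf E_\theta|\theta-\delta(Y)|_Q^2\le\mathbf E_\theta[\rho]\le\mathcal R_{c_\lambda}(\theta)+\frac{\lambda\kappa}{2(1-\lambda^2)}+\frac1\lambda\quad\text{for all }\theta.$$

**Proof:** Let $V$ be finitely supported. Since $r_V\le\int\mathcal R_1\,dV$, part 1 follows from Theorem 2(2) and Lemma 1(2) with $\Psi_0$.

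For part 2, take the e-posterior of Theorem 1 for $V$ and replace $\rho$ by its positive part. This preserves the e-variable property and, by (11), adds at most $1/\lambda$ to $\mathbf E_V[\rho]$. Moreover, $r_V(C_2)\le r_V(c_\lambda I)\le\int\mathcal R_{c_\lambda}\,dV$. Lemma 1(2) with $\Psi_\lambda$ now gives the second inequality. The first is Jensen's inequality applied to $F_\theta\le1$. ∎

Take $Q=I$ and $\lambda$ of order $d^{-1/2}$. Part 2 and (9) then describe what adaptive confidence balls can achieve. For *any* estimator, there is an honest ball whose expected squared radius is at most its risk plus $O(\sqrt d)$, at all parameters simultaneously. The ball needs only a fraction $O(d^{-1/2})$ more data than the estimator.

## 5 Additional Background and Discussion

**E-Posteriors.** Andrews and Chen (2025) showed that e-posterior decisions form an essentially complete class among valid pairs. Koning (2026) embeds the e-posterior loss bound in a more general calculus of evidence. These results describe the form of valid reports, whereas ours concern their size. The duality (12) is in the spirit of the least favourable priors of Grünwald et al. (2024). Müller and Norets (2016) reconcile credibility and coverage by choosing the prior for that purpose. Here the prior is given and arbitrary.

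**Honest Confidence Balls.** Li (1989) discovered the $\sqrt d$ barrier for the squared radius. Beran and Dümbgen (1998) obtained asymptotically exact balls for classes of shrinkage estimators. Baraud (2004) and Cai and Low (2006) adapt to families of subspaces and to Besov bodies, up to constant factors. Robins and van der Vaart (2006) handle arbitrary estimators by splitting the sample. Bellec and Zhang (2021) avoid splitting through a second-order analysis of the risk estimate of Stein (1981), which requires control of the estimator's derivative. Posterior means of general priors admit no uniform control of this kind. To our knowledge, Theorems 1 and 3 are the first results to combine arbitrary priors or estimators with finite-sample coverage, leading constant one and a remainder of order $\sqrt d$.

**Loss Estimation.** Identities such as (8) and (13) go back to Brown (1971) and Stein (1981). They also underlie the frequentist loss estimators of Johnstone (1988) and Lu and Berger (1989). What is new in Section 3 is to integrate (13) against the prior predictive density. The Laplacian of that density is bounded, in the sense $\|h\|_2\le\sqrt{2\kappa}$, uniformly over all priors.

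**Other Losses.** Our e-posteriors are safe for all losses, but their tightness uses the quadratic structure, and some such restriction is necessary. For the loss $\sum_i|\theta_i-a_i|$, the worst-case price of safety is $d^{1-o(1)}$ (Proposition 4 in the Supplementary Material).

**Conclusion and Future Work.** For normal means with quadratic loss, safety and luckiness are compatible for every prior, at a price of order $\sqrt{\operatorname{tr}Q^2}$. Example 2 shows that this requires going beyond generalized Savage–Dickey e-posteriors.

Several questions remain. The e-posterior of Theorem 1 is explicit, but those of Theorems 2 and 3 come from a minimax argument. We do not know whether the logarithm in Theorem 2(2) is needed, nor whether the worst-case order $d^{3/4}$ in Corollary 1 is optimal. We have also assumed a fixed sample size and Gaussian noise of known covariance. Proposition 1 holds for any dominated model, so it is a natural starting point for other families.

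## Supplementary Material

### A Proof of Lemma 1

Both parts have the same form. There is a convex set $\mathcal K$ of pairs, a family of convex functionals $H_\theta\ge0$, and a finite function $b$.

- In part 1, $\mathcal K=\{\mathbf E_W[R^p]\le\Lambda\}$, $H_\theta=F_\theta$ and $b=1$.
- In part 2, $\mathcal K=\{F_\theta\le1\text{ for all }\theta\}$ and $H_\theta=\mathbf E_\theta[R]$.

By Fatou's lemma, $\mathcal K$ is closed and each $H_\theta$ is lower semicontinuous under almost everywhere convergence of pairs. For a fixed pair, Fatou's lemma also shows that $\theta\mapsto H_\theta$ is lower semicontinuous. Choose distinct $\theta_1,\theta_2,\ldots$ such that the points $(\theta_i,b(\theta_i))$ are dense in the graph of $b$, and write $b_i:=b(\theta_i)$.

Fix $k$. Let $\mathcal U$ be the set of $u\in\mathbb R^k$ for which some pair in $\mathcal K$ has $H_{\theta_i}\le u_i$ for all $i\le k$. It is convex and upward closed. It is nonempty by the hypothesis for the uniform prior on $\theta_1,\ldots,\theta_k$.

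Suppose $(b_1,\ldots,b_k)$ is not in the closure of $\mathcal U$. Strict separation gives a probability vector $V$ and $\zeta>0$ with $\sum_iV_iu_i\ge\sum_iV_ib_i+\zeta$ on $\mathcal U$. Apply the hypothesis to the mixture of $V$ and the uniform prior with weights $1-\epsilon$ and $\epsilon$. All its weights are positive, so the resulting values $u_i=H_{\theta_i}$ are finite, and $u\in\mathcal U$. They satisfy
$$\sum_iV_iu_i\le\sum_iV_ib_i+\frac\epsilon{1-\epsilon}\max_{i\le k}b_i,$$
which is a contradiction for small $\epsilon$. Hence there are pairs $(\delta_k,R_k)\in\mathcal K$ with $H_{\theta_i}\le b_i+1/k$ for all $i\le k$.

For either $\Psi$, there is a constant $c$ with $|z|\le c\,(1+R+\Psi(z,R))$. So the sequence $(\delta_k,R_k)$ is bounded in $L^1(\mu)$, where $\mu$ has the positive density $\min(p_W,p_{\theta_1})$ in part 1 and $p_{\theta_1}$ in part 2. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to a finite limit. This limit lies in $\mathcal K$.

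Deleting finitely many terms does not change the limit. Convexity and lower semicontinuity therefore give $H_{\theta_i}\le b_i$ for every $i$. By density and lower semicontinuity in $\theta$, we get $H_\theta\le b(\theta)$ for all $\theta$. ∎

### B Proof of (14)

The vector field $G:=Q(p_W\nabla f-f\nabla p_W)$ is smooth, with $\operatorname{div}G=p_W\Delta_Qf-p_Whf$. If $G$ and both of these terms are integrable, a smooth cutoff shows that $\int\operatorname{div}G=0$, which is (14).

For any prior $U$, let $A_U:=1+|\nabla\log p_U|^2+v_U$. Then $A_U\le1+2\mathbf E_U[|Z|^2\mid Y]$, so $A_U$ has all moments under $P_U$. Likewise, $h$ has all moments under $P_W$.

For $f=\sqrt g$, each of the three functions is bounded by a constant times $\sqrt{p_Wp_V}\,(A_V+A_W+|h|)$. This is integrable by Cauchy–Schwarz.

For $f=\log(g+\epsilon)$, we have $\nabla f=\nabla\log p_{V'}-\nabla\log p_W$ and $\Delta_Qf=v_{V'}-v_W$. These are $P_W$-integrable because $p_W\le(1+1/\epsilon)p_{V'}$. The remaining terms are integrable because $f\in L^2(P_W)$. ∎

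### C Two Lower Bounds

The first bound tracks the constant in the testing argument of Li (1989). Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. Note that $\sqrt2\,z_\alpha\sim2\sqrt{\log(1/\alpha)}$ as $\alpha\to0$.

**Proposition 3 [The Constant in (10)].** *For each $d$, let $\varrho(Y)\ge 0$ be the squared radius of a Euclidean confidence ball with coverage at least $1-\alpha$ at every $\theta$. Then $\liminf_{d\to\infty}\mathbf E_0[\varrho]/\sqrt d\ge\sqrt2\,z_\alpha$.*

**Proof:** Fix $0<x<x'$ and let $V=N(0,\tau I)$ with $\tau=x'/\sqrt d$. The posterior is normal with covariance $\tau I/(1+\tau)$. Among balls of a given radius, the one centred at its mean has the largest probability. So every ball of squared radius at most $x\sqrt d$ has posterior probability at most $P(\chi_d^2\le(1+\tau)dx/x')$, which tends to $0$. Coverage therefore implies $P_V(\varrho\le x\sqrt d)\le\alpha+o(1)$.

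The likelihood ratio $p_V/p_0$ increases with $(|Y|^2-d)/\sqrt{2d}$. This statistic is asymptotically $N(0,1)$ under $P_0$ and $N(x'/\sqrt2,1)$ under $P_V$. The Neyman–Pearson lemma, with $x'\downarrow x$, gives
$$\liminf_dP_0(\varrho>x\sqrt d)\ge\Phi(z_\alpha-x/\sqrt2).$$
The integral of the right side over $x>0$ is $\sqrt2\,\mathbf E(z_\alpha-Z_1)_+\ge\sqrt2\,z_\alpha$. Fatou's lemma completes the proof. ∎

The second bound uses the moment-matching method of Lepski et al. (1999).

**Proposition 4 [Absolute Error].** *Let $L(\theta,a)=\sum_i|\theta_i-a_i|$, and let $v_W$ denote the minimal posterior expected loss. For every $0<\gamma<1$ there is $c>0$ with the following property. For all large $d$, there is a product prior $W$ under which every valid pair has*
$$\mathbf E_W[R]\ge\|v_W\|_2+c\,d^{1-\gamma}.$$

**Proof:** Choose $K$ with $\gamma(2K+2)>1$. Since $|x|$ is not a polynomial, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $K$ moments and with first absolute moments $\mu_0<\mu_1$. After mixing both with a point mass, we may assume that each gives mass at least $3/4$ to $0$.

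Put $M=d^{-\gamma}$. Let $W$ and $V$ have independent coordinates, distributed as $M$ times a draw from $\nu_0$ and $\nu_1$ respectively. Let $f_0,f_1$ be the marginal densities of one observed coordinate, and $\phi$ the standard normal density. Expansion in Hermite polynomials gives
$$\int\frac{(f_1-f_0)^2}\phi\le\sum_{j>K}\frac{4M^{2j}}{j!}=o(1/d).$$
Since $f_0\ge\frac34\phi$, the total variation distance between $P_W$ and $P_V$ tends to zero.

When $|Y_i|\le1/M$, the likelihood ratio of any $\theta_i\in[-M,M]$ against $0$ is at most $e<3$. The posterior median is then $0$ under both priors. So $v_W$ under $P_W$, and $v_V$ under $P_V$, are sums of $d$ independent terms in $[0,M]$, with means $M(\mu_0+o(1))$ and $M(\mu_1+o(1))$. Hence $\|v_W\|_2=(\mu_0+o(1))dM$, and $v_V/(dM)\to\mu_1$ in $P_V$-probability.

The proof of "$\ge$" in (12) applies to any nonnegative loss. It gives
$$\mathbf E_W[R]\ge\Big(\int\min(p_W,p_V)\sqrt{v_V}\Big)^2\ge(\mu_1-o(1))\,dM.$$
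Any $c<\mu_1-\mu_0$ will do. ∎
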